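\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vol}{\operatorname{vol}}
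\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{A Statistical Query Dichotomy for Multiclass Linear Classification\\ with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which noise matrices make distribution-free Multiclass Linear Classification (MLC) with Random Classification Noise (RCN) hard. Diakonikolas, Ma, Ren and Tzamos gave super-polynomial Statistical Query (SQ) lower bounds for particular matrices. We prove a dichotomy that covers \emph{every} $k\times k$ matrix with positive separation, for every fixed $k$. It holds over $\{0,1\}^d$, with arbitrary weights and no margin assumption. If some row is a convex combination of the others, then reaching error $\opt+1/d$ has SQ complexity $2^{\Omega(\sqrt d)}$. Otherwise the SQ complexity is at most $2^{d^{1/2-\Omega_k(1)}}$, even if the matrix is singular. The same condition governs the dependence on the bit length $L\le\sqrt d$ of the weights. The first case has SQ complexity $2^{\Omega(L)}$, while the second has an algorithm with running time $2^{L^{1-\Omega_k(1)}O(\log^2 d)}$.

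Both upper bounds apply to any function of a constant number of halfspaces, including the noiseless case. For that class they go below the exponents $\sqrt d$ and $L$, which are unavoidable for linear classifiers over fixed features.
\end{abstract}

\section{Introduction}

In Multiclass Linear Classification (MLC), the target assigns to $x$ the label $\argmax_{i\in[k]} w_i\cdot x$, with ties going to the smallest index. With clean labels this is a linear program, and it can be solved efficiently in the Statistical Query (SQ) model \cite{Kea98,DV04b}. For $k=2$ the problem stays easy under Random Classification Noise (RCN) \cite{AL88,BFKV98}. For more labels, the noise is described by a matrix.

\begin{definition}[Classification with RCN]
Let $H\in[0,1]^{k\times k}$ be a known row-stochastic matrix with rows $h_1,\dots,h_k$, and let $f^*:X\to[k]$ be an unknown target. An example $(x,y)\sim D$ is obtained by drawing $x$ from an unknown distribution and then drawing $y$ from $h_{f^*(x)}$. Write $\err(f)=\pr[f(x)\ne y]$. The \emph{separation} of $H$ is $\sigma=\min_{i\ne j}(H_{ii}-H_{ij})$. When $\sigma>0$, the least possible error is $\opt=\err(f^*)$, and the learner must reach error $\opt+\eps$.
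\end{definition}

If $H$ is invertible, clean statistical queries can be recovered from noisy ones, so MLC remains tractable. Diakonikolas, Ma, Ren and Tzamos \cite{DMRT25a} showed that this fails for some singular matrices, already for $k=3$ and $\sigma=0.1$. Their construction needs one row of $H$ to be a mixture of the other rows. It therefore says nothing about the following matrices.

\begin{definition}[Convex Position]
$H$ is \emph{in convex position} if no row lies in the convex hull of the remaining rows.
\end{definition}

For $k\le3$ this is the same as invertibility. For $k\ge4$ it is much weaker. Every symmetric matrix with $\sigma>0$ is in convex position, because $h_i$ is then the unique row maximizing coordinate $i$. For example, place four labels on a cycle and move to each neighbor with probability $1/4$. This matrix is singular and in convex position, so neither inversion nor the known lower bound applies to it.

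Such matrices lead to a well-known difficulty. Convex position lets the learner isolate the examples that are \emph{not} in class $i$, but it does not reveal which competing class has the larger score. This is the credit assignment problem that arises in learning intersections of halfspaces.

For functions of $t=O(1)$ halfspaces with $L$-bit weights, Klivans, O'Donnell and Servedio \cite{KOS04}, building on \cite{BRS95}, gave an algorithm with running time $d^{O(L)}$. Sherstov's threshold degree lower bound \cite{She13} shows that their method needs an exponent linear in $L$. For arbitrary weights and clean labels, Alman, Patel and Servedio \cite{APS26} obtained time $2^{\sqrt d(\log d)^{O(t)}}$, and Lu \cite{Lu26} obtained $2^{O(\sqrt d)}$ for an intersection of two halfspaces. With arbitrary labels on the cube, Esfandiari and Hajiaghayi \cite{EH26} obtained $2^{O(d/\log\log d)}$. Bun and Juvekar \cite{BJ26} proved that any fixed feature map that linearizes intersections of two halfspaces on the cube has dimension $2^{\Omega(\sqrt d)}$. The known SQ lower bound is $d^{\Omega(t)}$ \cite{Tie24}.

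Our main result shows that convex position decides whether the exponent $\sqrt d$ is necessary for MLC with RCN.

\begin{theorem}[Informal Statement of Corollary~\ref{cor:dichotomy}]\label{thm:intro1}
Fix $k\ge3$ and a noise matrix $H$ with $\sigma>0$. Consider learning MLC on $\{0,1\}^d$, with arbitrary weights and RCN given by $H$, to error $\opt+1/d$. The SQ complexity is $2^{O(d^{1/2-1/(2k^2)})}$ if $H$ is in convex position, and $2^{\Omega(\sqrt d)}$ if it is not.
\end{theorem}

As in \cite{DMRT25a}, SQ complexity counts queries and their tolerance, but not the computation between queries. In terms of the bit length of the weights we obtain the same dichotomy, and here the upper bound is on running time.

\begin{theorem}[Informal Statement of Corollary~\ref{cor:bits}]
Suppose in addition that the weights are $L$-bit integers, with $\log d\le L\le\sqrt d$. If $H$ is in convex position, the problem can be solved in time $2^{O(L^{1-2/k^2}\log^2d)}$. If it is not, the SQ complexity is $2^{\Omega(L)}$.
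\end{theorem}

The algorithms use only that the target is a function of few halfspaces. Taking $H$ to be the identity gives a result on noiseless learning.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:upper}, Noiseless Case]
Fix $t\ge2$. Under every distribution on $\{0,1\}^d$, functions of $t$ halfspaces can be learned with SQ complexity $2^{\tilde O(d^{(t-1)/(2t-1)})}\poly(1/\eps)$. With $L$-bit weights, $L\ge\log d$, they can be learned in time $2^{O(L^{1-1/t}\log^{1+1/t}d)}\poly(1/\eps)$.
\end{theorem}

\begin{remark}
{\em We do not determine whether singular matrices in convex position admit polynomial-time algorithms, and we do not resolve that question for intersections of two halfspaces. The upper bound of Theorem~\ref{thm:intro1} uses exhaustive search between queries, so it does not improve the running time of \cite{APS26} for arbitrary weights.}
\end{remark}

\section{Technical Overview}

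Convex position gives SQ access, for each class $i$, to a nonnegative measure that vanishes on class $i$. By boosting, it suffices to find a bounded function that distinguishes two of these $k$ measures. Any nonnegative weight function concentrated on one class does this. The idea of localizing to a place where all halfspaces are constant appears in \cite{APS26}, where the place is a random region. We localize with a polynomial, whose existence the learner can exploit by estimating moments.

Let $p_1,\dots,p_t$ be the linear forms of the target and consider the monomials $p^b=\prod_i p_i^{b_i}$. The sign of $p^b$ is the parity of the halfspaces selected by $b\bmod2$. Its absolute value tilts the distribution. Suppose that each of the $2^t$ residue classes contains an exponent $b$, such that all these tilts are nearly equal. Then a signed sum of the $2^t$ normalized monomials isolates one sign pattern. Unlike the polynomials of \cite{KOS04}, this one depends on the marginal distribution. The need to use the marginal was emphasized in \cite{DMRT25b}.

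Finding such exponents is the main step. Suppose that the exponents have size $J$ and that $\log|p_i|$ has range $\ell$. Near a random exponent $a$, convexity shows that the tilt is stable under displacements of length about $\sqrt{J/\ell}$. This is less than the lattice spacing unless $J\ge\ell$. However, after outlier removal in the style of \cite{BFKV98,DV04a}, the tilt is much more stable in the direction of $a$ itself, for a distance of about $\sqrt{J/\log d}$. The stable set is thus a long thin tube with a random direction. Such a tube meets every residue class once its volume is a large constant, which happens at $J\approx\ell^{1-1/t}\log^{1/t}d$.

For arbitrary weights, $\ell$ can be as large as $d\log d$. The obstruction is a part of the data on which some $p_i$ is extremely small. If this part spans a proper subspace, we annihilate it by multiplying with a linear form. Otherwise, restricting to it divides an integer lattice index by about $e^{\ell}$. The index starts below $d^{d/2}$, so this happens at most $O(d\log d/\ell)$ times. (The argument is in the spirit of gap principles in Diophantine approximation.) Balancing $d/\ell$ against $\ell^{1-1/t}$ gives the exponent $(t-1)/(2t-1)$.

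Our lower bound follows the scheme of \cite{DMRT25a}: classes whose rows average to $h_k$ are placed very close together, and all other points get class $k$. We use a single narrow band of subset sums in place of their many Gaussian bands, so a quadratic feature map suffices. The use of modular sums in threshold functions goes back to \cite{GHR92,She13}, and the analysis uses the pairwise independence of subset sums as in \cite{IN96}.

\section{Preliminaries}

\paragraph{Notation}
We reserve one coordinate for the bias and work on $X=\{x\in\{0,1\}^d:x_1=1\}$ with $d\ge2$. Implicit constants may depend on $t$ and $H$. For a measure $\mu$ we write $\mu(\phi)=\int\phi\,d\mu$, and $\mu_A$ denotes $\mu$ conditioned on $A$. For $r\in\R^t$ we write $r^b=\prod_ir_i^{b_i}$ and $|r|^a=\prod_i|r_i|^{a_i}$.

Let $\C_t$ be the class of functions $G(\sgn p_1,\dots,\sgn p_t)$, where $G:\{\pm1\}^t\to[k]$ and the $p_i$ are linear forms that vanish nowhere on $X$. Let $\C_{t,L}$ be the subclass in which the coefficients are integers of magnitude at most $2^L$.

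A multiclass linear classifier lies in $\C_t$ for $t=\binom k2$, since it is determined by the pairwise comparisons of its scores. If its weights are $L$-bit integers, it lies in $\C_{t,L+O(1)}$, by using the forms $k(w_i-w_j)\cdot x+(j-i)x_1$ for $i<j$.

Every halfspace on $X$ is the sign of a nowhere vanishing integer form with coefficients of magnitude at most $d^{d/2}$. Indeed, take a vertex of the system $\pm v\cdot x\ge1$, $x\in X$, and apply Cramer's rule and Hadamard's inequality. We may therefore assume that all $p_i$ are \emph{short}, meaning that their coefficient vectors are integral and have Euclidean norm at most $d^{2d}$. A \emph{$j$-product} is a product of at most $j$ short forms.

\paragraph{Basics of the SQ Model}
\begin{definition}[SQ Complexity]
On a query $\phi:X\times[k]\to[-1,1]$ with tolerance $\tau$, the oracle returns any number within $\tau$ of $\E_D\phi$. An algorithm has \emph{SQ complexity at most $T$} if it makes at most $T$ adaptive queries, all of tolerance at least $1/T$.
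\end{definition}

Randomized algorithms must succeed with probability $2/3$. Running time counts arithmetic operations, including square roots, and includes the cost of evaluating the queries. An SQ algorithm with running time and complexity $T$ yields a PAC algorithm with running time $\poly(T)$ \cite{Kea98}. Conditioning on a set of mass at least $\beta$, or normalizing a measure of mass at least $\beta$, costs a factor $O(1/\beta)$ in the inverse tolerance. We use this without further comment.

\paragraph{Organization}
Section~\ref{sec:boost} reduces learning to a distinguishing problem, and Section~\ref{sec:dist} solves that problem. Section~\ref{sec:main} combines these results with the lower bound. The remaining proofs are in the appendix.

\section{From Distinguishing to Learning}\label{sec:boost}

\begin{definition}[Distinguishing Problem]
We are given SQ access to nonnegative measures $\mu_1,\dots,\mu_k$ on $X$. Their sum $\mu$ is a probability measure, and $\mu_i$ vanishes on $\{f^*=i\}$. An \emph{$\alpha$-distinguisher} is a deterministic SQ algorithm that outputs $\phi:X\to[-1,1]$ and $i,i'\in[k]$ with $\mu_{i'}(\phi)-\mu_i(\phi)\ge\alpha$.
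\end{definition}

The next lemma is the only place where convex position is used. Its proof, in Appendix~\ref{app:boost}, is a form of smooth boosting; compare \cite{DW00}.

\begin{lemma}\label{lem:boost}
Let $H$ be in convex position. Suppose that a class of targets has an $\alpha$-distinguisher of SQ complexity $T$. Then, under RCN given by $H$, one can find $\hat f$ with $\pr[\hat f(x)\ne f^*(x)]\le\eps$ with SQ complexity $\poly(T,1/\alpha,1/\eps)$. The same holds for running time.
\end{lemma}

\section{Solving the Distinguishing Problem}\label{sec:dist}

We need three lemmas, which are proved in Appendix~\ref{app:dist}. The first is an SQ version of outlier removal \cite{BFKV98,DV04a}, applied to polynomial features of two degrees at once.

\begin{lemma}[Outlier Removal]\label{lem:outlier}
Let $\nu$ be a distribution on a known set $A\subseteq X$, and let $j_1,j_2\ge1$. With SQ complexity and time $d^{O(j_1+j_2)}$ one can find $B\subseteq A$ with $\nu(B)\ge3/4$ and, for each $j\in\{j_1,j_2\}$, a map $\psi_j:X\to\R^n$, where $n=d^j$, such that:
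\begin{enumerate}[nosep,label=(\roman*)]
\item $\|\psi_j(x)\|_2\le n^6$ for all $x\in B$;
\item every $j$-product $F$ agrees on $B$ with $c\cdot\psi_j$ for some $c$ satisfying $\|c\|_2^2\le16\,\nu(\Ind_BF^2)$.
\end{enumerate}
In particular, every $j$-product satisfies
\begin{equation}\label{eq:flat}
\max_BF^2\le n^{16}\,\nu(\Ind_BF^2)\le n^{16}\,\nu_B(F^2).
\end{equation}
\end{lemma}

The second lemma is the core of the paper. It gives monomials of every parity that induce almost the same tilt.

\begin{lemma}[Common Tilt]\label{lem:tilt}
For every $t\ge2$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\ell\ge\lambda\ge1$, and let $J\ge C\ell^{1-1/t}\lambda^{1/t}$ be an even integer. Let $\nu$ be a distribution on a finite set $B$, and let $r_1,\dots,r_t:B\to\R$ all have the same zero set. Assume that:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\max_Br^{2b}\le e^{\lambda J}\nu(r^{2b})$ for all integer vectors $b\in[1,6J]^t$;
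\item some $x^*\in B$ satisfies $|r_i(x^*)|\ge e^{-\ell}\max_B|r_i|>0$ for all $i$.
\end{enumerate}
Then there is $W:B\to\R_{\ge0}$ with $\nu(W)=1$, vanishing on the zero set of the $r_i$, such that for every $\pi\in\{0,1\}^t$ some integer vector $b_\pi\in[1,6J]^t$ satisfies
\[
b_\pi\equiv\pi\pmod 2\qquad\text{and}\qquad
\E_\nu\left|\frac{|r|^{b_\pi}}{\nu(|r|^{b_\pi})}-W\right|\le\delta .
\]
\end{lemma}

For $L$-bit weights, condition (b) holds automatically with $\ell=O(L+\log d)$. For arbitrary weights we first pass to a suitable subset.

\begin{definition}[Balanced Set]
A set $B\subseteq X$ is \emph{$\ell$-balanced} if the following holds for all short forms $p_1,\dots,p_t$ that vanish nowhere on $X$. There are a $t$-product $w$ and a point $x^*\in B$ such that the functions $r_i=w^2p_i$ satisfy $|r_i(x^*)|\ge e^{-\ell}\max_B|r_i|>0$ for all $i$.
\end{definition}

\begin{lemma}[Finding a Balanced Set]\label{lem:balanced}
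Let $\mu$ be a distribution on $X$, let $j\ge1$, and let $\ell\ge2(2t+1)\ln d$. With SQ complexity $d^{O(j+d\log d/\ell)}$ one can find a set $A$, and an output $(B,\psi_t,\psi_j)$ of Lemma~\ref{lem:outlier} for $\nu=\mu_A$, such that $B$ is $\ell$-balanced and $\mu(B)\ge d^{-O(1+d\log d/\ell)}$.
\end{lemma}

\begin{proposition}\label{prop:dist}
Let $t\ge2$. The class $\C_t$ has a $(1/T)$-distinguisher of SQ complexity $T=\exp(O(d^{(t-1)/(2t-1)}\log^2d))$. For $L\ge\log d$, the class $\C_{t,L}$ has one with SQ complexity and time $T=\exp(O(L^{1-1/t}\log^{1+1/t}d))$.
\end{proposition}

\begin{proof}
Set $\delta=2^{-t}/(2k)$ and $\lambda=96t(2t+1)\ln d$. Take $\ell=\lambda d^{t/(2t-1)}$ for $\C_t$, and $\ell=L+\lambda$ for $\C_{t,L}$. Let $J$ be the least even integer allowed by Lemma~\ref{lem:tilt}, and put $j=6t(2t+1)J$ and $n=d^j$. Then $n^{16}=e^{\lambda J}$.

For $\C_t$, obtain $B$ and $\psi=\psi_j$ from Lemma~\ref{lem:balanced}. In the analysis, let $r_i=w^2p_i$, where $w$ is given by balancedness for the forms of the target. For $\C_{t,L}$, obtain $B$ and $\psi$ from Lemma~\ref{lem:outlier} with $\nu=\mu$, and let $r_i=p_i$, so that $1\le|r_i|\le d2^L\le e^\ell$. Let $\beta$ be the lower bound on $\mu(B)$ given by the lemma used.

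In both cases condition (b) of Lemma~\ref{lem:tilt} holds. For integer $b\in[1,6J]^t$ the function $r^b$ is a $j$-product, so \eqref{eq:flat} gives condition (a) for the distribution $\mu_B$. Take the resulting $W$ and $b_\pi$. Choose $\varsigma\in\{\pm1\}^t$ so that $F^*=W\cdot\Ind[\sgn p=\varsigma]$ has $\mu_B(F^*)\ge2^{-t}$, and set
\[
F=2^{-t}\sum_{\pi\in\{0,1\}^t}\varsigma^\pi\,\frac{r^{b_\pi}}{\mu_B(|r|^{b_\pi})}.
\]
We have $r^{b_\pi}=(\sgn p)^\pi|r|^{b_\pi}$ and $2^{-t}\sum_\pi\varsigma^\pi(\sgn p)^\pi=\Ind[\sgn p=\varsigma]$. Hence $\mu_B(|F-F^*|)\le\delta$.

The function $F^*$ is supported on the class $i=G(\varsigma)$, so $\mu_i(\Ind_BF^*)=0$. Some other $i'$ has $\mu_{i'}(\Ind_BF^*)\ge2^{-t}\mu(B)/k=2\delta\mu(B)$. Since $\mu_i+\mu_{i'}\le\mu$, we get
\[
\mu_{i'}(\Ind_BF)-\mu_i(\Ind_BF)\ge\delta\mu(B)\ge\delta\beta .
\]
By \eqref{eq:flat}, $\max_B|r|^{b_\pi}\le n^{16}\mu_B(|r|^{b_\pi})$. Lemma~\ref{lem:outlier}(ii) then shows that $F=c\cdot\psi$ on $B$ with $\|c\|_2\le4n^{16}$. Thus the vector $v_{ii'}=\mu_{i'}(\Ind_B\psi)-\mu_i(\Ind_B\psi)$ has norm at least $\kappa:=\delta\beta/(4n^{16})$.

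The distinguisher estimates the vector $v_{ii'}$ of every pair to Euclidean error $\kappa/4$. It picks the pair with the longest estimate $\hat v$ and outputs $\phi=n^{-6}\Ind_B\,\hat v\cdot\psi/\|\hat v\|_2$. This function takes values in $[-1,1]$ and has advantage at least $\kappa/(2n^6)$.

For $\C_t$ we have $J=O(d^{(t-1)/(2t-1)}\log d)$ and $d\log d/\ell=O(d^{(t-1)/(2t-1)})$. For $\C_{t,L}$ we have $J=O(L^{1-1/t}\log^{1/t}d)$ and $\beta=3/4$. The stated bounds follow.
\end{proof}

\section{Complexity of Multiclass Linear Classification Under RCN}\label{sec:main}

\paragraph{Matrices in Convex Position}
Lemma~\ref{lem:boost} and Proposition~\ref{prop:dist} together give the upper bounds. Note that $\err(\hat f)-\err(f^*)\le\pr[\hat f(x)\ne f^*(x)]$.

\begin{theorem}\label{thm:upper}
Fix $t\ge2$ and a noise matrix $H$ in convex position. Under every marginal on $X$ and RCN given by $H$, a hypothesis $\hat f$ with $\pr[\hat f(x)\ne f^*(x)]\le\eps$ can be found:
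\begin{enumerate}[label=(\alph*)]
\item for $f^*\in\C_t$, with SQ complexity $\exp\big(O(d^{(t-1)/(2t-1)}\log^2d)\big)\poly(1/\eps)$;
\item for $f^*\in\C_{t,L}$ and $L\ge\log d$, with SQ complexity and time $\exp\big(O(L^{1-1/t}\log^{1+1/t}d)\big)\poly(1/\eps)$.
\end{enumerate}
\end{theorem}

\paragraph{All Other Matrices}
The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix a noise matrix $H$ with $\sigma>0$ that is not in convex position. Let $m=\min(\lfloor\sqrt d\rfloor-1,\lfloor L/2\rfloor)$ be sufficiently large. Learning multiclass linear classifiers with $L$-bit integer weights on $X$, under RCN given by $H$, to error $\opt+\sigma/(4m)$ has SQ complexity greater than $2^{m/10}$.
\end{theorem}

For $t=\binom k2$ we have $\frac{t-1}{2t-1}=\frac12-\frac1{2k^2-2k-2}<\frac12-\frac1{2k^2}$ and $1-\frac1t<1-\frac2{k^2}$. Also $1/d\le\sigma/(4m)$ for large $d$. The two theorems therefore give the following.

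\begin{corollary}[Arbitrary Weights]\label{cor:dichotomy}
Fix $k\ge3$ and $H$ with $\sigma>0$. Learning MLC on $X$ under RCN to error $\opt+1/d$ has SQ complexity $2^{O(d^{1/2-1/(2k^2)})}$ if $H$ is in convex position, and $2^{\Omega(\sqrt d)}$ otherwise.
\end{corollary}

\begin{corollary}[Bounded Bit Length]\label{cor:bits}
In the same setting, let the weights be $L$-bit integers with $\log d\le L\le\sqrt d$. If $H$ is in convex position, there is an SQ algorithm with complexity and time $2^{O(L^{1-2/k^2}\log^2d)}$. Otherwise the SQ complexity is $2^{\Omega(L)}$.
\end{corollary}

\section{Conclusion}
The condition behind the hard instances of \cite{DMRT25a}, that one row is a mixture of the others, is both necessary and sufficient for an SQ lower bound of $2^{\Omega(\sqrt d)}$ on the cube. Our upper bounds also rule out such a lower bound for functions of any constant number of halfspaces. The main open question is the true complexity of singular matrices in convex position, for which we know no super-polynomial lower bound when $k$ is fixed. A more concrete question is whether Lemma~\ref{lem:balanced} can be implemented in time comparable to its SQ complexity. That would give running time $2^{d^{1/2-\Omega(1)}}$ for functions of any constant number of halfspaces on the cube.

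\begin{thebibliography}{DMRT25b}
\small
\bibitem[AL88]{AL88} D. Angluin and P. Laird. Learning from noisy examples. \emph{Machine Learning}, 1988.
\bibitem[APS26]{APS26} J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700.
\bibitem[BFKV98]{BFKV98} A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
\bibitem[BJ26]{BJ26} M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634.
\bibitem[BRS95]{BRS95} R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. \emph{JCSS}, 1995.
\bibitem[DMRT25a]{DMRT25a} I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.
\bibitem[DMRT25b]{DMRT25b} I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. \emph{COLT}, 2025.
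\bibitem[DV04a]{DV04a} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{JCSS}, 2004.
\bibitem[DV04b]{DV04b} J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{STOC}, 2004.
\bibitem[DW00]{DW00} C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. \emph{COLT}, 2000.
\bibitem[EH26]{EH26} H. Esfandiari and M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
\bibitem[GHR92]{GHR92} M. Goldmann, J. H\aa stad, and A. Razborov. Majority gates vs.\ general weighted threshold gates. \emph{Computational Complexity}, 1992.
\bibitem[IN96]{IN96} R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. \emph{Journal of Cryptology}, 1996.
\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{JACM}, 1998.
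\bibitem[KOS04]{KOS04} A. Klivans, R. O'Donnell, and R. A. Servedio. Learning intersections and thresholds of halfspaces. \emph{JCSS}, 2004.
\bibitem[Lu26]{Lu26} Lu. Learning intersections of two halfspaces. arXiv:2612.19653.
\bibitem[She13]{She13} A. A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. \emph{Combinatorica}, 2013.
\bibitem[Tie24]{Tie24} S. Tiegel. Improved hardness results for learning intersections of halfspaces. \emph{COLT}, 2024.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendices~\ref{app:boost}, \ref{app:dist} and~\ref{app:lower} contain the proofs deferred from Sections~\ref{sec:boost}, \ref{sec:dist} and~\ref{sec:main}, respectively.

\section{Omitted Proofs from Section~\ref{sec:boost}}\label{app:boost}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
By convex position, for each $i$ there is $g_i\in\R^k$ with $g_i\cdot(h_{i'}-h_i)\ge1$ for all $i'\ne i$. The rows sum to one, so after adding a constant vector we may assume $g_i\cdot h_i=0$. Let $K=\max_i\|g_i\|_\infty$. The function $\omega_i(x)=\E[g_i(y)\mid x]$ is zero if $f^*(x)=i$, and lies in $[1,K]$ otherwise.

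Let $\Psi(s)=\int_{-\infty}^s\min(1,\max(0,1+u))\,du$. Then $\Psi\ge0$, $\Psi(0)=1/2$, and $\Psi'$ is $1$-Lipschitz. We maintain scores $s_1,\dots,s_k:X\to\R$, initially zero, that sum to zero at every point. Define
\[
P=\sum_i\E[\omega_i(x)\Psi(s_i(x))],\qquad
m_i(\phi)=\E[\omega_i(x)\Psi'(s_i(x))\phi(x)] .
\]
Each $m_i$ is a nonnegative measure vanishing on class $i$. It can be queried, because $\omega_i(x)$ may be replaced by $g_i(y)$. Let $m=\sum_im_i$.

The hypothesis is $\hat f=\argmax_is_i$. If $\hat f(x)=i\ne f^*(x)$, then $s_i(x)\ge0$, and so $\omega_i(x)\Psi'(s_i(x))\ge1$. Hence $\pr[\hat f\ne f^*]\le m(X)$. In each round we estimate $m(X)$ to within $\eps/4$ and stop if the estimate is at most $3\eps/4$.

Otherwise $m(X)\ge\eps/2$. Run the distinguisher on the measures $\mu_i=m_i/m(X)$ to get $(\phi,i,i')$. Add $\eta\phi$ to $s_i$ and subtract it from $s_{i'}$, where $\eta=\alpha\eps/(4K)$. The potential $P$ changes by at most
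\[
\eta\big(m_i(\phi)-m_{i'}(\phi)\big)+K\eta^2\le-\eta\alpha\eps/2+K\eta^2=-\alpha^2\eps^2/(16K).
\]
Initially $P\le kK/2$, and always $P\ge0$. So there are at most $8kK^2/(\alpha\eps)^2$ updates.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:dist}}\label{app:dist}

\subsection{Proof of Lemma~\ref{lem:outlier}}

Start with $B=A$. For each of the two degrees $j$, with $n=d^j$, maintain an invertible $n\times n$ matrix $M$, initially $I/\sqrt{2n}$. Put
\[
\psi_j(x)=Mx^{\otimes j},\qquad\zeta=n^{-20d},\qquad Q=\nu(\Ind_B\psi_j\psi_j^\top)+\zeta MM^\top .
\]
We maintain property (i) and the inequality $Q\preceq I$. Both hold initially, and both are preserved when $B$ shrinks.

In each round, for both degrees, compute a symmetric estimate $\hat Q$ of $Q$ with spectral error at most $\eta=1/(20n)$. By (i), this has SQ complexity $\poly(n)$. If both estimates satisfy $\hat Q\succeq I/5$, stop. Otherwise, for a degree that fails, factor $\hat Q+\eta I=RR^\top$ and replace $M$ by $R^{-1}M$. Then delete from $B$ all points with $\|\psi_j(x)\|_2>n^6$.

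Since $RR^\top\succeq Q$, the new $Q$ is again at most $I$. All eigenvalues of $RR^\top$ are at most $1+2\eta$, and one is at most $1/4$. So $\det(M)^2$ at least doubles. It starts at $(2n)^{-n}$, and it never exceeds $\zeta^{-n}$ because $\zeta MM^\top\preceq I$. Each degree is therefore updated at most $n\log_2(2n/\zeta)\le22n^3$ times. By Markov's inequality and $\operatorname{tr}Q\le n$, each update deletes mass at most $n^{-11}$. The total loss for each degree is at most $22n^{-8}\le1/8$, so $\nu(B)\ge3/4$.

At termination $Q\succeq I/8$. A $j$-product can be written as $F(x)=v\cdot x^{\otimes j}$ with $\|v\|_2\le n^{2d}$. If $F$ vanishes on $B$, take $c=0$. Otherwise take $c=M^{-\top}v$. Since $F$ is integer valued, (i) gives $\|c\|_2\ge n^{-6}$. Therefore
\[
\|c\|_2^2\le8c^\top Qc=8\nu(\Ind_BF^2)+8\zeta\|v\|_2^2\le8\nu(\Ind_BF^2)+\tfrac12\|c\|_2^2 ,
\]
which proves (ii). Inequality \eqref{eq:flat} follows from (i), (ii) and $16\le n^4$. \qed

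\subsection{Proof of Lemma~\ref{lem:tilt}}

Rescale so that $\max_B|r_i|=1$ for all $i$. For $a\in(0,\infty)^t$ define
\[
\Phi(a)=\ln\nu(|r|^a),\qquad\Theta(a)=\ln\max_B|r|^a,\qquad\Gamma=\Theta-\Phi\ge0 .
\]
These are finite by (a) and (b). The function $\Phi$ is smooth, convex, nonpositive, and nonincreasing in each coordinate. The function $\Theta$ is convex and homogeneous of degree one. Condition (a) says that $\Gamma(2b)\le\lambda J$ for integer $b\in[1,6J]^t$. When $a\pm v\in(0,\infty)^t$, write
\[
\Delta_a(v)=\Phi(a+v)+\Phi(a-v)-2\Phi(a).
\]
This is nonnegative, even and convex in $v$.

We use the following fact. If $\varphi$ is smooth and convex, and $\varphi'$ varies by at most $S$ on $[y_0-h,y_1+h]$, then
\begin{equation}\label{eq:avg}
\int_{y_0}^{y_1}\big(\varphi(y+h)+\varphi(y-h)-2\varphi(y)\big)\,dy\le h^2S .
\end{equation}
Indeed, the integrand equals $\int_{-h}^h(h-|z|)\varphi''(y+z)\,dz$.

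Set
\[
\eta=\frac{\delta^2}2,\qquad
\rho=\min\Big(1,\sqrt{\frac{\eta J}{640t^4\ell}}\Big),\qquad
N=\lceil2^{t+2}\rho^{1-t}\rceil,\qquad
\theta=\frac{4tN}J .
\]
The hypothesis on $J$ gives $J\ge C\lambda$ and $J^2\ge\ell$. Moreover,
\begin{equation}\label{eq:small}
\theta^2\lambda J=O_{t,\delta}\Big(\frac\lambda J+\frac{\lambda\ell^{t-1}}{J^t}\Big)=O_{t,\delta}(1/C).
\end{equation}
So for large $C$ we have $\theta\le1/2$ and $J\ge4t$. Choose $u$ uniformly from $[J,2J]^t$ and, independently, $s$ uniformly from $[1,2]$. Let $a=su$.

\paragraph{Step 1: Coordinate directions.}
By (a) and (b), $\Phi(4J,\dots,4J)\ge-4Jt\ell-\lambda J$. By monotonicity, the same lower bound holds on $(0,4J]^t$. Comparing the values $J/4$ and $J/2$ of the $i$th coordinate and using convexity gives
\[
-S\le\partial_i\Phi\le0,\qquad S:=20t\ell,
\]
whenever the $i$th coordinate is at least $J/2$ and the others are at most $4J$. Given $s$ and the other coordinates, $a_i$ is uniform on $[sJ,2sJ]$. By \eqref{eq:avg},
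\[
\sum_{i=1}^t\E\,\Delta_a(2t\rho e_i)\le t(2t\rho)^2S/J\le\eta/8 .
\]

\paragraph{Step 2: The radial direction.}
Round each coordinate of $u$ independently and without bias to one of the two neighboring even integers. Call the result $u'$. Then $\Gamma(u')\le\lambda J$, and $\E\,\Theta(u)\le\E\,\Theta(u')$ by Jensen's inequality.

Rounding one coordinate replaces $\Phi$ by its piecewise linear interpolant in that coordinate. On an interval of length $2$ over which the derivative increases by $S'$, the interpolant exceeds $\Phi$ by at most $2S'$. Summing over intervals and then over coordinates gives $\E\,\Phi(u')\le\E\,\Phi(u)+4tS/J$. Since $\ell\le J^2$,
\[
\E\,\Gamma(u)\le\lambda J+4tS/J=O_t(\lambda J).
\]

For fixed $u$, the function $s\mapsto\Gamma(su)=s\Theta(u)-\Phi(su)$ is concave and nonnegative on $(0,\infty)$. It is therefore nondecreasing, and for $s\ge1/2$ its derivative lies in $[0,2\Gamma(u)]$. So the derivative of $s\mapsto\Phi(su)$ varies by at most $2\Gamma(u)$ on $[1/2,\infty)$. By \eqref{eq:avg} and \eqref{eq:small}, for large $C$,
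\[
\E\,\Delta_a(\theta u)\le2\theta^2\,\E\,\Gamma(u)\le\eta/8 .
\]
By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:stable}
\Delta_a(\theta u)\le\eta\qquad\text{and}\qquad\Delta_a(2t\rho e_i)\le\eta\ \text{ for all }i .
\end{equation}

\paragraph{Step 3: Lattice points of every parity.}
Let $\mathbb T=(\R/\Z)^{t-1}$, with the $\ell_\infty$ distance. For $\omega\in\mathbb T$, let $U_\omega$ be the set of points within $\rho/2$ of some $n\omega$ with $0\le n<N$. If $z$ and $\omega$ are independent and uniform in $\mathbb T$, then the points $z-n\omega$ are uniform and pairwise independent. Chebyshev's inequality gives $\pr[z\notin U_\omega]\le1/(N\rho^{t-1})$. Hence $U_\omega$ has measure greater than $1/2$, except with probability at most $2/(N\rho^{t-1})\le2^{-t-1}$ over $\omega$. When it does, $U_\omega+U_\omega=\mathbb T$, so every point of $\mathbb T$ is within $\rho$ of some $n\omega$ with $0\le n\le2N-2$.

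Now take $\omega=(u_2,\dots,u_t)/u_1$. Given $u_1$, this vector is uniform on a cube of side $J/u_1\in[1/2,1]$, so its density modulo $1$ is at most $2^{t-1}$. The covering property thus holds with probability at least $3/4$. Fix $(u,s)$ for which both it and \eqref{eq:stable} hold.

Write a given parity vector as $\pi=(\pi_1,\pi')$. Let $n_0$ be the least integer with $n_0\ge a_1$ and $n_0\equiv\pi_1\pmod2$. Choose $0\le n\le2N-2$ with $n\omega$ within $\rho$ of $(\pi'-n_0\omega)/2$ modulo $1$, and put $b_1=n_0+2n$. Then $b_1\omega$ is within $2\rho$ of an integer vector $b'\equiv\pi'\pmod2$. Since $a=a_1(1,\omega)$, the vector $b_\pi=(b_1,b')$ satisfies
\[
b_\pi-a=\xi u+\sum_{i=2}^tv_ie_i,\qquad 0\le\xi\le4N/J=\theta/t,\qquad|v_i|\le2\rho .
\]
In particular $b_\pi\in[1,6J]^t$. The difference $b_\pi-a$ is the average of the $t$ vectors $t\xi u,tv_2e_2,\dots,tv_te_t$. By \eqref{eq:stable}, evenness and convexity, $\Delta_a(b_\pi-a)\le\eta$.

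\paragraph{Step 4: Comparing the tilts.}
Let $W=|r|^a/\nu(|r|^a)$, and let $\E_a$ denote expectation under the distribution $W\nu$. Put $Y=|r|^{b_\pi-a}/\E_a|r|^{b_\pi-a}$. Then $\E_aY=1$ and $\E_aY^{-1}=e^{\Delta_a(b_\pi-a)}$. The quantity to be bounded is $\E_a|Y-1|$. By Cauchy--Schwarz,
\[
\big(\E\nolimits_a|Y-1|\big)^2\le\E\nolimits_a\frac{(Y-1)^2}Y=e^{\Delta_a(b_\pi-a)}-1\le2\eta=\delta^2 . \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:balanced}}

For a linearly independent set $T\subseteq X$, let $\ind(T)$ be the index of the lattice $\Z T$ in $\Z^d\cap\spn T$. It is the greatest common divisor of the maximal minors of $T$, so $1\le\ind(T)\le d^{d/2}$. If $T\subseteq T'$, the quotient group for $T$ embeds in the one for $T'$, so $\ind(T)\le\ind(T')$.

For nonempty $S\subseteq X$, let $\vol(S)$ be the largest index of an independent subset of $S$. This is monotone in $S$, and it is attained at a basis of $\spn S$. Put $\ell_0=\ell/(2t+1)\ge2\ln d$. For a form $p$ that does not vanish identically on $S$, define the slab
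\[
Z(S,p)=\{x\in S:|p(x)|<e^{-\ell_0}\max\nolimits_S|p|\}.
\]

\begin{lemma}\label{lem:vol}
If $Z=Z(S,p)$ spans $\spn S$, then $\vol(Z)\le e^{-\ell_0/2}\vol(S)$.
\end{lemma}

\begin{proof}
Let $T\subseteq Z$ be a basis attaining $\vol(Z)$, and let $x\in S$ maximize $|p|$. Write $x=\sum_{z\in T}c_zz$. Applying $p$ shows that some $|c_z|\ge e^{\ell_0}/d\ge e^{\ell_0/2}$. Replacing $z$ by $x$ in $T$ multiplies the index by $|c_z|$.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that a nonempty set $B\subseteq X$ is not $\ell$-balanced. Then there is a $t$-product $w$ such that $B\cap\{w\ne0\}$ is nonempty and is covered by at most $t$ sets $E\subseteq B$, each with $\vol(E)\le e^{-\ell_0/2}\vol(B)$.
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_t$ be forms for which balancedness fails. Put $S_0=B$. For $i=1,\dots,t$ we define a short form $w_i$, a set $E_i$, and $S_i=S_{i-1}\cap\{w_i\ne0\}$. Let $Z=Z(S_{i-1},p_i)$.

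If $Z$ spans $\spn S_{i-1}$, set $w_i(x)=x_1=1$ and $E_i=Z$.

Otherwise, choose a basis $T\cup\{z\}\subseteq S_{i-1}$ of $\spn S_{i-1}$ with $Z\subseteq\spn T$. Complete it to a basis of $\R^d$ with standard unit vectors. Let $w_i(x)$ be the determinant of this basis with $z$ replaced by $x$. This form is short, vanishes on $\spn T$, and is nonzero at $z$. Thus $S_i$ is nonempty and disjoint from $Z$. Let $Z'=Z(S_{i-1},w_i)$, which contains $T$. If $Z'$ spans $\spn S_{i-1}$, set $E_i=Z'$. If not, then $Z'\subseteq\spn T$, so $Z'$ is disjoint from $S_i$, and we set $E_i=\emptyset$.

By Lemma~\ref{lem:vol} and monotonicity, every nonempty $E_i$ satisfies the volume bound. Let $w=\prod_iw_i$, so that $S_t=B\cap\{w\ne0\}$. Suppose that some $x^*\in S_t$ lies in no $E_i$. Then, for each $i$, it lies in neither $Z(S_{i-1},p_i)$ nor $Z(S_{i-1},w_i)$. So each of $|p_i|$ and $|w_i|$ is at least $e^{-\ell_0}$ times its maximum over $S_t$ at $x^*$. The function $w^2p_i$ is a product of $2t+1$ of these forms and vanishes on $B\setminus S_t$. Hence $|w^2p_i|(x^*)\ge e^{-\ell}\max_B|w^2p_i|>0$ for all $i$, contradicting the choice of the $p_i$.
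\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
Start with $A=X$ and repeat the following. Apply Lemma~\ref{lem:outlier} to $\mu_A$ with degrees $t$ and $j$, and obtain $B$. Whether $B$ is balanced depends only on this explicit set, so it can be decided by a finite search with no queries. If $B$ is balanced, stop.

Otherwise, find $w$ and the covering sets of Lemma~\ref{lem:cover}, again with no queries. By \eqref{eq:flat} for degree $t$,
\[
\mu_A(B\cap\{w\ne0\})\ge\frac{\mu_A(\Ind_Bw^2)}{\max_Bw^2}\ge d^{-16t}.
\]
So $t$ queries to $\mu_A$, of tolerance $d^{-16t}/(4t)$, identify a covering set $E$ with $\mu_A(E)\ge d^{-16t}/(2t)$. Replace $A$ by $E$.

Each replacement divides $\vol(A)$ by at least $e^{\ell_0/2}$, and $1\le\vol(A)\le d^{d/2}$. So there are at most $d\ln d/\ell_0$ replacements. Throughout, $\mu(A)\ge d^{-O(d\log d/\ell)}$. This gives both the bound on $\mu(B)$ and the SQ complexity.
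\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After relabeling, $h_k=\sum_{i<k}a_ih_i$ with $a_i\ge0$ and $\sum_{i<k}a_i=1$.

\paragraph{The instances.}
Encode $z\in\{0,1\}^m$ as $x(z)=(1,z)^{\otimes2}$, padded with zeros to length $d$. Let $q=2^{\lfloor m/2\rfloor}$, and draw $u$ uniformly from $\{0,\dots,q-1\}^{m+1}$. Put $S(z)=u_0+\sum_{e=1}^mu_ez_e$. Let $c^*\in\{0,\dots,m\}$ maximize $\pr_z[S(z)=c^*q]$, where $z$ is uniform. Define the weights
\[
\rho_i(z)=a_iq\,\Ind[S(z)=c^*q+i]\quad(i<k),\qquad
\rho_k(z)=q\,\Ind[\,q\mid S(z),\ S(z)\ne c^*q\,].
\]
Let $f_u$ be the classifier with score $1-(S(z)-c^*q-i)^2$ for each $i<k$, and score $0$ for $k$. For large $m$, these scores are linear in $x(z)$ with integer coefficients of magnitude less than $2^{2m}\le2^L$. On the support of $\rho_i$, label $i$ is the unique maximizer.

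Let $V=\E_z\sum_i\rho_i(z)$. When $V>0$, let $D_u$ be the RCN instance with target $f_u$ whose marginal has density $\sum_i\rho_i/V$ with respect to uniform $z$. Let $D_0$ be the distribution in which $z$ is uniform and $y\sim h_k$ is independent of $z$.

\paragraph{Second moments.}
For $0\le c\le m$ and $1\le i<k$, define
\[
\chi_0(z)=q\,\Ind[q\mid S(z)]-1,\qquad
\chi_{c,i}(z)=q\big(\Ind[S(z)=cq+i]-\Ind[S(z)=cq]\big).
\]
We claim that for each such $\chi$ and every fixed $g:\{0,1\}^m\to[-1,1]$,
\begin{equation}\label{eq:second}
\E_u\big(\E_z[\chi(z)g(z)]\big)^2\le2^{-0.4m}.
\end{equation}
The residues $S(z)\bmod q$ are uniform and pairwise independent. For $\chi_0$ this gives the bound $q2^{-m}$. For $\chi=\chi_{c,i}$ it gives $\E_u\chi(z)^2\le2q$, and $\E_u|\chi(z)\chi(z')|\le4$ when $z\ne z'$.

For all but a $2(3/4)^m$ fraction of the pairs $(z,z')$, there are coordinates $e,e'$ with $z_e=z'_{e'}=1$ and $z'_e=z_{e'}=0$. For such a pair, condition on all entries of $u$ except $u_e$ and $u_{e'}$. Then $\chi(z)$ and $\chi(z')$ are independent, and their conditional means lie in $\{0,\pm1\}$. The conditional mean of $\chi(z)$ is nonzero for at most $2k$ values of $S(z)-u_e$. Since $u_0$ is uniform, this event has probability at most $2k/q$. So the left side of \eqref{eq:second} is at most $2q2^{-m}+8(3/4)^m+2k/q$, which proves the claim for large $m$.

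\paragraph{Indistinguishability.}
Let $\tau=2^{-m/10}$. For a query $\phi$, write $\phi_i(z)=\sum_yH_{iy}\phi(x(z),y)$. Since $\phi_k=\sum_{i<k}a_i\phi_i$,
\[
\E_z\sum_{i\le k}\rho_i\phi_i-\E_{D_0}\phi=\E_z[\chi_0\phi_k]+\sum_{i<k}a_i\E_z[\chi_{c^*,i}\phi_i].
\]
Call $u$ \emph{good for $\phi$} if $|\E_z\chi_0\phi_k|\le\tau/4$, and $|\E_z\chi_{c,i}\phi_i|\le\tau/4$ for all $c$ and $i$. By \eqref{eq:second}, this fails with probability $O(m2^{-0.2m})$. If $u$ is good for the constant query $1$, then $|V-1|\le\tau/2$. If it is also good for $\phi$, then $|V\E_{D_u}\phi-\E_{D_0}\phi|\le\tau/2$, and hence $|\E_{D_u}\phi-\E_{D_0}\phi|\le\tau$.

Take an algorithm of SQ complexity at most $1/\tau$ and fix its random coins. Answer its queries with their expectations under $D_0$, and let $\hat f$ be its output. With probability $1-o(1)$, the vector $u$ is good for all these queries, and also for $1$, $\Ind[y\ne k]$ and $\Ind[y\ne\hat f(x)]$. In that event the answers are valid for $D_u$, and
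\[
\pr_{D_u}[f_u(x)\ne k]\ge\frac1V\Big(\frac{1-\tau/4}{m+1}-\frac\tau4\Big)\ge\frac1{2m}.
\]
Under $D_0$, every hypothesis has error at least $1-H_{kk}$, and the constant hypothesis $k$ attains this value. On points with $f_u(x)\ne k$, predicting $f_u(x)$ instead of $k$ lowers the conditional error by at least $\sigma$. Therefore, under $D_u$,
\[
\err(\hat f)\ge1-H_{kk}-\tau,\qquad\opt\le1-H_{kk}+\tau-\frac\sigma{2m}.
\]
The excess error is greater than $\sigma/(4m)$ for large $m$.

By averaging, there is a fixed $u$ for which this happens with probability $1-o(1)$ over the coins. The algorithm therefore fails on $D_u$, against the oracle that returns $\E_{D_0}\phi$ whenever that answer is valid.
\end{proof}

\end{document}
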